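# Induction, Ramsey's Theorem, and Complete Extensions of Here and There with Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The deductive system HTA, here-and-there with arithmetic, is sound but not complete for strong equivalence of mini-GRINGO programs. Lifschitz asked whether induction or similar axioms can make it complete; the known complete extensions use rules with infinitely many premises. We show that the answer depends on how symbolic constants are ordered, assuming as usual that they come after the numerals. Add to HTA the quantifier axiom of here-and-there and all true sentences about the built-in symbols. If the order is lexicographic, one more schema, induction along immediate successors, gives completeness for all programs. For an arbitrary order, completeness is obtained by adding induction on integers and axioms expressing Ramsey's theorem. But if some interval of symbolic constants is ordered like the rationals, then no set of schemas of bounded arity that are true in all standard interpretations gives completeness.

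## 1 Introduction

Two answer set programs are strongly equivalent when either can replace the other in a larger program without changing its stable models. For propositional programs, this is the same as equivalence in the logic of here-and-there (Lifschitz et al. 2001). Lifschitz (2021) carried half of that theorem over to mini-GRINGO, a language with variables, comparisons and integer arithmetic: programs are strongly equivalent if the sentences representing them are equivalent in his system HTA. The converse fails. The rules

```
p(0).
p(X+1) :- p(X).
```

make the rule `p(X) :- X+1 > 0` redundant, but HTA cannot prove this without induction. Lifschitz asked whether an induction schema, the quantifier axiom of here-and-there, or similar additions would make HTA complete.

Fandinno and Lifschitz (2023a) obtained a complete system by adding ω-rules, so that derivations become infinite trees. Their later work on counting (2025) studies a system with finite derivations, which has induction on integers and all true sentences about the built-in symbols. They prove it sound, and again pass to ω-rules for completeness.

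Our goal is to obtain completeness with finite derivations, in the original signature, for all mini-GRINGO programs. The following program shows the main obstacle.

```
p(X1,X2,0) :- q(Z).
:- q(Z), p(X1,X2,Z).
:- a < X0, X0 < X1, X1 < X2, X2 < b,
   p(X0,X1,Y), not p(X0,X1,Y+1),
   p(X0,X2,Y), not p(X0,X2,Y+1),
   p(X1,X2,Y), not p(X1,X2,Y+1).
```

Suppose that $q(n)$ holds for an integer $n\ge0$. For every pair $x_1,x_2$, the atom $p(x_1,x_2,i)$ changes from true to false at some $i<n$. View that $i$ as the color of the pair. The last rule forbids monochromatic triangles between $a$ and $b$. If there are infinitely many symbolic constants between them, this contradicts Ramsey's theorem, so the constraint `:- q(Z), Z+1 > 0` is redundant. The usual proof of Ramsey's theorem selects a sequence of points whose length depends on $n$. The language of HTA has no variables for such sequences, and no arithmetic on symbolic constants with which to code them.

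We prove the following results. The systems in items 1 and 2 include the quantifier axiom and the true built-in sentences.

1. For every order of symbolic constants, induction on integers and a family of Ramsey axioms make HTA complete (Theorem 1).
2. For the lexicographic order, and more generally for any sum of copies of $\omega$, a single induction schema suffices (Theorem 2).
3. If an interval of symbolic constants is ordered like the rationals, then schemas of bounded arity that are true in all standard interpretations never suffice. In particular, finitely many such schemas do not (Theorem 3).

It follows from the last result that the two additions proposed by Lifschitz are not enough by themselves, even for the lexicographic order. We also show that the truth requirement in item 3 cannot be dropped (Theorem 4). Like HTA, all these systems have the true arithmetical sentences among their axioms, so their sets of axioms are undecidable. Programs are not assumed to be safe, and the counterexamples are unsafe.

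Several ideas are borrowed. Building a model of a universal sentence from a homogeneous set is the method of Ramsey (1930). Lemma 1 adapts the translation of Friedman (1978). The limit colorings in Section 6 are modeled on definable types in arithmetic (MacDowell and Specker 1961; Gaifman 1976), but must be constructed here without coding. Section 7 uses generic structures in the style of Fraïssé (1954). The use of Ramsey's theorem to rule out finite axiomatizations goes back to Monk (1964).

Section 2 gives the background. The additional axioms are described in Section 3, and the theorems are stated in Section 4. They are proved in Sections 5–8.

## 2 Background

### 2.1 Programs and Formulas

We follow the terminology of Lifschitz (2021) and identify numerals with integers. The precomputed terms are the numerals, a countably infinite set of symbolic constants, *inf* and *sup*. As in Fandinno et al. (2020, Section 2), they are totally ordered: first *inf*, then the numerals in their usual order, then the symbolic constants, then *sup*. The order among symbolic constants is a parameter of the language.

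The signature $\sigma$ has the sort *generic*, with variables $U,X,Y,Z$, and its subsort *integer*, with variables $M,N$. It contains the precomputed terms, the integer operations $+,-,\times$, the comparison symbols, and the predicate constants $p/n$. A formula is *built-in* if it contains no symbols $p/n$. It is *arithmetical* if, in addition, all its terms are of the sort *integer*. An interpretation is *standard* if its domains are the precomputed terms and the integers, and all symbols other than $p/n$ have their intended meanings. *Std* is the set of built-in sentences true in standard interpretations.

The translation $\tau^*$ turns a program into a sentence over $\sigma$ (Lifschitz et al. 2019). Apart from the universal closure, it uses only existential quantifiers in antecedents and universal quantifiers in consequents. Moving them to the front gives the following.

**Fact 1.** *For every program $\Pi$, the sentence $\tau^*\Pi$ is intuitionistically equivalent to the universal closure of a quantifier-free formula.*

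For the particular rules displayed in this paper, $\tau^*$ is equivalent to the simpler translation $\nu$ (Lifschitz 2021, Section 2.4). It reads a rule as an implication and *not* as $\neg$, and it gives the sort *integer* to the variables that occur under $+$.

The system HTA is intuitionistic logic with equality over $\sigma$, together with four groups of axioms:

- A: the schema $F\lor(F\to G)\lor\neg G$;
- B: the axioms saying that comparisons are decidable and describe a total order with endpoints *inf* and *sup*;
- C: the true comparisons and negated comparisons between precomputed terms;
- D: the true arithmetical sentences.

The *quantifier axiom* is the schema

$$\exists V(F\to\forall V F),\tag{1}$$

where $V$ has either sort. We identify axioms with their universal closures.

### 2.2 HT-Structures

We describe the two worlds of here-and-there by two copies of each predicate (Pearce et al. 2001; Lin 2002; Fandinno and Lifschitz 2023b). The signature $\sigma^{ht}$ is obtained from $\sigma$ by replacing each $p/n$ by predicate constants $p^h$ and $p^t$. A *structure* is a classical interpretation of $\sigma^{ht}$. It is an *HT-structure* if $p^h\subseteq p^t$ for all $p$.

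For a formula $F$ over $\sigma$, let $F^t$ be the result of replacing every $p$ by $p^t$. The translation $F\mapsto F^h$ replaces $p$ by $p^h$ in atomic formulas, leaves comparisons and $\bot$ unchanged, and commutes with $\land,\lor,\forall,\exists$. For implications,

$$(F\to G)^h=(F^h\to G^h)\land(F^t\to G^t).$$

Negation $\neg F$ stands for $F\to\bot$. An HT-structure *satisfies* $F$ if $F^h$ is true in it. In an HT-structure, $F^h$ implies $F^t$, and for built-in $F$ both are equivalent to $F$.

**Fact 2** (Fandinno and Lifschitz 2023a; Lifschitz et al. 2007 for one sort). *Let $\Gamma$ be a set of sentences that includes the axioms of HTA and all instances of (1). A sentence is intuitionistically derivable from $\Gamma$ iff it is satisfied by every HT-structure satisfying $\Gamma$.*

This is the soundness and completeness theorem for many-sorted here-and-there. Group B guarantees that comparisons have the same extent in both worlds.

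A standard HT-structure is determined by two nested sets of precomputed atoms. It satisfies a sentence iff that pair satisfies the infinitary grounding of the sentence. Lemmas 1 and 2 of Lifschitz (2021) can therefore be stated as follows.

**Fact 3.** *Programs $\Pi_1$ and $\Pi_2$ are strongly equivalent iff $\tau^*\Pi_1$ and $\tau^*\Pi_2$ are satisfied by the same standard HT-structures.*

## 3 Additional Axioms

In the schemas below, $F$ is any formula over $\sigma$. It may have further free variables, distinct from those bound in the schema.

By $\mathit{HTA}^+$ we denote HTA extended by (1), *Std*, and *integer induction*

$$F(0)\land\forall N(N\ge0\land F(N)\to F(N+1))\to\forall N(N\ge0\to F(N)).\tag{2}$$

These are the axioms used by Fandinno and Lifschitz (2025), apart from their axioms for counting.

### 3.1 Ramsey Axioms

We write $Y\in(X,Z)$ for $X<Y<Z\land\forall N(N<Y)$. In a standard interpretation, the *interval* $(x,z)$ thus consists of the symbolic constants between $x$ and $z$. A built-in formula $W(X,Z)$ is a *guard* if $(x,z)$ is infinite for all precomputed terms $x,z$ that satisfy it.

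Let $\mathbf Y_1,\dots,\mathbf Y_d$ be tuples of length $r+1$. A *selection* from them is obtained by deleting one member of each tuple and concatenating the results. Let $\mathit{Inc}(\mathbf Y,X,Z)$ say that $\mathbf Y$ is a strictly increasing tuple of elements of $(X,Z)$. The *Ramsey axioms* are the formulas

$$
\begin{aligned}
\bigwedge_{i=1}^d W(X_i,Z_i)\to\exists\,\mathbf Y_1\cdots\mathbf Y_d\Big(&\bigwedge_{i=1}^d\mathit{Inc}(\mathbf Y_i,X_i,Z_i)\ \land\\
&\forall N\Big(0\le N\le M\to\bigwedge_{\mathbf U,\mathbf U'}(F(\mathbf U,N)\leftrightarrow F(\mathbf U',N))\Big)\Big),
\end{aligned}\tag{3}
$$

where $d,r\ge1$, $W$ is a guard, and $\mathbf U,\mathbf U'$ range over the selections from $\mathbf Y_1,\dots,\mathbf Y_d$.

Standard HT-structures satisfy (3). Indeed, the truth values of $F^h(\mathbf U,N)$ and $F^t(\mathbf U,N)$ for $0\le N\le M$ define a coloring with finitely many colors. By the product form of Ramsey's theorem (Graham et al. 1990, Section 5.1), any $d$ infinite intervals contain increasing $(r+1)$-tuples all of whose selections have the same color.

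### 3.2 Successor Induction

We call the order of symbolic constants an *ω-sum* if it is an ordered sum of copies of $\omega$. Equivalently, every symbolic constant is immediately followed by a symbolic constant, and passing repeatedly from a symbolic constant to its immediate predecessor always terminates. The lexicographic order of nonempty strings of lowercase letters is an ω-sum, because the immediate successor of $w$ is the longer string $wa$.

Let $\mathit{next}(X,Y)$ stand for $X<Y\land\neg\exists Z(X<Z<Y)$, and let $X\preceq Y$ stand for

$$\mathit{inf}<X\le Y\land\forall Z(X<Z\le Y\to\exists U\,\mathit{next}(U,Z)).$$

*Successor induction* is the schema

$$F(X)\land\forall YZ(X\preceq Y\land\mathit{next}(Y,Z)\land F(Y)\to F(Z))\to\forall Y(X\preceq Y\to F(Y)).\tag{4}$$

For an ω-sum, $x\preceq y$ holds iff $x\ne\mathit{inf}$ and $y$ is reached from $x$ in finitely many successor steps. The reason is that an infinite chain of immediate predecessors must consist of numerals, and so is bounded below only by *inf*. Ordinary induction, applied to $F^h$ and $F^t$, shows that standard HT-structures satisfy (4) in this case. The same argument applies to (2) for any order.

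### 3.3 Schemas in General

Any sentence $S$ over $\sigma$ can be used as a *schema*, with its predicate constants $p/n$ as placeholders. To form an *instance*, substitute for each $p/n$ a formula with $n$ distinguished generic variables, avoiding capture, and take the universal closure. The substituted formulas may have any number of additional free variables.

The *arity* of $S$ is the largest $n$ such that some $p/n$ occurs in $S$, or $0$ if there is none. The schema is *valid* if $S$ is classically true in all standard interpretations. In particular, a schema satisfied by all standard HT-structures is valid.

The axioms of Groups A–D and of *Std* are given by valid schemas of arity 0. Schemas (1), (2) and (4) have arity 1, and (3) has arity $dr+1$. (To substitute a formula $F(N)$ with an integer argument, use $\exists N(X=N\land F(N))$.)

## 4 Characterizing Strong Equivalence

We say that a deductive system *characterizes strong equivalence* if, for all mini-GRINGO programs $\Pi_1$ and $\Pi_2$, it proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ exactly when the programs are strongly equivalent.

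**Theorem 1.** *For every order of symbolic constants, $\mathit{HTA}^+$ with the Ramsey axioms characterizes strong equivalence.*

**Theorem 2.** *If the order of symbolic constants is an ω-sum, then HTA extended by (1), Std and successor induction characterizes strong equivalence.*

To state the negative result, we generalize the program from the introduction. Let $a$ be a symbolic constant, let $b$ be a symbolic constant or *sup*, and assume that $(a,b)$ is infinite. For $r\ge2$, the program $\Pi_r$ consists of the rules

$$
\begin{aligned}
p(X_1,\dots,X_r,0)&\leftarrow q(Z),\\
&\leftarrow q(Z)\land p(X_1,\dots,X_r,Z),\\
&\leftarrow a<X_0<\dots<X_r<b\ \land\bigwedge_{j=0}^r\big(p(\mathbf X_{-j},Y)\land\mathit{not}\ p(\mathbf X_{-j},Y+1)\big),
\end{aligned}\tag{5}
$$

where $\mathbf X_{-j}$ is $X_0,\dots,X_r$ without $X_j$. The program $\Pi'_r$ is obtained by adding the constraint

$$\leftarrow q(Z)\land Z+1>0.\tag{6}$$

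These programs are strongly equivalent. Suppose that a standard HT-structure satisfies (5) and that $q^t(n)$ holds for an integer $n\ge0$. Every $r$-tuple $\mathbf x$ has a least $i$ with $0\le i<n$ such that $p^t(\mathbf x,i)$ holds and $p^t(\mathbf x,i+1)$ does not. By Ramsey's theorem, this $i$ is the same for all selections from some increasing $(r+1)$-tuple in $(a,b)$. That violates the last rule of (5). Hence the structure satisfies (6), and Fact 3 applies.

**Theorem 3.** *Assume that $(a,b)$ is ordered like the rationals. Let $k\ge1$ and $r=k+1$. Then $\tau^*\Pi_r\leftrightarrow\tau^*\Pi'_r$ cannot be derived, even in classical logic, from the instances of all valid schemas of arity at most $k$.*

This also limits what can be achieved for other orders by axioms that do not depend on the order.

**Corollary.** *Assume only that $(a,b)$ is infinite. Let $k\ge1$ and $r=k+1$. Then $\tau^*\Pi_r\leftrightarrow\tau^*\Pi'_r$ is not provable in any extension of HTA by schemas of arity at most $k$ that are valid for every order of symbolic constants. In particular, HTA with (1) and (2) is incomplete.*

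Indeed, a proof would use finitely many axioms of Group C. Reorder the symbolic constants like the rationals, preserving the relative order of $a$, $b$ and the constants in those axioms. Every axiom in the proof is then an instance of a valid schema of arity at most $k$, contrary to Theorem 3.

The validity assumption in Theorem 3 is needed. Consider the schema of arity 2

$$
\begin{aligned}
X<\mathit{sup}\to\exists Y\Big(&Y\in(X,\mathit{sup})\ \land\\
&\forall UU'N\big(U\in(X,Y)\land U'\in(X,Y)\to(F(U,N)\leftrightarrow F(U',N))\big)\Big).
\end{aligned}\tag{7}
$$

For a dense order it is not valid, because $F$ may define a dense set with a dense complement.

**Theorem 4.** *If the symbolic constants are ordered like the rationals, then $\mathit{HTA}^+$ with (7) characterizes strong equivalence.*

## 5 Proof of Theorem 1

### 5.1 Plan of the Proof

"Definable" means classically definable, with parameters, in the structure under discussion. We write $\mathbb Z^*$ for its integer domain. A structure is *adequate* if *Std* is true in it, and (2) and (3) hold in it classically for every definable relation $F$. An *∃∀ sentence* has the form $\exists\mathbf V\,\forall\mathbf V'\psi$ with $\psi$ quantifier-free.

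**Lemma 1.** *If an HT-structure satisfies all instances of one of the schemas (2), (3), (4), (7), then that schema holds in it classically for every definable relation.*

**Lemma 2.** *Let $\mathfrak M$ be adequate. Let $\theta(\mathbf N,\mathbf M)$ be a quantifier-free formula built from integer terms, comparison symbols and new relation symbols $R_1,\dots,R_s$. Assume that there is a tuple $\mathbf n$ in $\mathbb Z^*$ with the following property: for every $\ell\in\mathbb Z^*$, some definable relations $R_i$ make $\theta(\mathbf n,\mathbf m)$ true for all $\mathbf m$ with entries in $[-\ell,\ell]$. Then some relations $R_i$ on $\mathbb Z$ make $\exists\mathbf N\,\forall\mathbf M\,\theta$ true in $\mathbb Z$.*

**Lemma 3.** *An ∃∀ sentence over $\sigma^{ht}$ that is true in an adequate structure is true in a standard structure. The latter can be chosen so that, for some finite set of terms, its predicates are invariant under all order-preserving permutations fixing that set and the integers pointwise.*

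Suppose that an adequate HT-structure satisfies $\tau^*\Pi_1$ but not $\tau^*\Pi_2$. Write both sentences in the form given by Fact 1. The conjunction of $(\tau^*\Pi_1)^h$, $\neg(\tau^*\Pi_2)^h$ and the inclusions $p^h\subseteq p^t$ for the predicates of the programs is equivalent to an ∃∀ sentence. Apply Lemma 3, and make all other predicates empty. We obtain a standard HT-structure that satisfies $\tau^*\Pi_1$ but not $\tau^*\Pi_2$. By Facts 2 and 3, this proves the following.

**Lemma 4.** *Consider an extension of HTA by axioms that include (1). If all HT-structures satisfying its axioms are adequate, then it proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ whenever $\Pi_1$ and $\Pi_2$ are strongly equivalent.*

By Lemma 1, this applies to the system of Theorem 1. Conversely, standard HT-structures satisfy the axioms of that system, so it is sound by Facts 2 and 3. It remains to prove Lemmas 1–3.

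### 5.2 Proof of Lemma 1

Let a relation $R$ be defined by a formula $G$ over $\sigma^{ht}$. If $p^h=p^t$ for all $p$, erase the superscripts in $G$ and use the corresponding instance of the schema.

Otherwise there is an atomic formula $\alpha$ over $\sigma$, with parameters, such that $\alpha^t$ is true and $\alpha^h$ is false. Obtain $F$ from $G$ by simultaneously replacing

- $p^h(\mathbf t)$ by $p(\mathbf t)\lor\alpha$,
- $p^t(\mathbf t)$ by $\neg\neg p(\mathbf t)\lor\alpha$,
- each comparison $C$ by $C\lor\alpha$, and $\bot$ by $\alpha$.

By induction on $G$, the formula $F^t$ is true for all values of its variables, and $F^h$ is equivalent to $G$.

Now take the instance of the schema for $F$. Since $F^t$ is always true, the classical antecedent for $R$ implies the $h$-translation of the antecedent of this instance. So the $h$-translation of its consequent holds, and that implies the classical consequent for $R$. ∎

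### 5.3 Proof of Lemma 2

Number the integer tuples of each length by nonnegative integers, in an arithmetically definable way. Let $\mathbf t\mathrel\varepsilon u$ be an arithmetical formula saying that the binary digit of $u$ whose position is the number of $\mathbf t$ equals 1.

For every definable relation $R$ and every $j\ge0$ in $\mathbb Z^*$, there is $u\geq0$ such that $R(\mathbf t)\leftrightarrow\mathbf t\mathrel\varepsilon u$ for all tuples with numbers below $j$. This follows by induction on $j$. The step uses the true arithmetical statement that a single digit can be changed.

Let $\theta^*$ be obtained from $\theta$ by replacing each $R_i(\mathbf t)$ by $\mathbf t\mathrel\varepsilon u_i$. When the entries of $\mathbf m$ range over $[-\ell,\ell]$, the argument tuples in $\theta(\mathbf n,\mathbf m)$ have bounded numbers, again by true arithmetic. Consequently the arithmetical sentence

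$$\exists\mathbf n\ \forall\ell\ \exists u_1\cdots u_s\ \forall\mathbf m\in[-\ell,\ell]\ \ \theta^*$$

is true in $\mathfrak M$, and hence in $\mathbb Z$. Fix a witness $\mathbf n$ in $\mathbb Z$. After evaluating terms and comparisons, the instances $\theta(\mathbf n,\mathbf m)$ are propositional formulas, and any finitely many of them are jointly satisfiable. By compactness, all of them are. ∎

### 5.4 Proof of Lemma 3

Let $\exists\mathbf V\,\forall\mathbf V'\psi$ be true in an adequate structure $\mathfrak M$, and fix witnesses for $\mathbf V$. Take $r\ge1$ no smaller than the length of $\mathbf V'$ and the arities of the predicates in $\psi$. We identify precomputed terms with their values in $\mathfrak M$. By *Std*, a built-in sentence is true in $\mathfrak M$ iff it is true in standard interpretations. In particular, the domain of $\mathfrak M$ consists of *inf*, $\mathbb Z^*$, the interval $(\mathit{inf},\mathit{sup})$, and *sup*, in this order.

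*Step 1: choosing intervals.* Let $C$ consist of *inf*, *sup* and the symbolic constants of $\psi$. Add to $C$ the elements of all finite intervals between neighboring members. Then $C$ is finite, and each interval between neighboring members, which we call a *$C$-interval*, is empty or infinite in the standard order. Let $P=\{v_0<\dots<v_m\}$ consist of $C$ and the witnesses outside $\mathbb Z^*$. The intervals $G_j=(v_j,v_{j+1})$ of $\mathfrak M$ are the *gaps*.

Call a linear order *finite-like* if it is empty, or if it has both endpoints, every element but the last has an immediate successor, and every element but the first has an immediate predecessor. For intervals, this property is expressed by a built-in formula. All finite orders have it. Let $I_1,\dots,I_d$ list

- the gaps that are not finite-like, and
- the nonempty $C$-intervals all of whose gaps are finite-like.

These intervals are disjoint. Their endpoints satisfy the guard "$(X,Z)$ is not finite-like, or $X,Z$ are the endpoints of a nonempty $C$-interval."

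*Step 2: homogeneous tuples.* Let $\mathbf U$ be a list of $dr$ generic variables. A *test* is an atomic formula whose predicate occurs in $\psi$ or is a comparison symbol, and whose arguments are members of $\mathbf U$, elements of $P$, or integer variables. Up to renaming the integer variables, there are finitely many tests.

Let $\ell\in\mathbb Z^*$. A test together with values of its integer variables can be coded by one nonnegative integer, and the codes are bounded when the values lie in $[-\ell,\ell]$. So (3) provides increasing $(r+1)$-tuples $\mathbf e_i$ in $I_i$ whose selections all agree on every test with integer arguments in $[-\ell,\ell]$.

Compare the selection that deletes the first member of $\mathbf e_i$ with the one that deletes the last. It follows that all members of $\mathbf e_i$ are ordered alike relative to $P$, so they lie in one gap. Let $\Lambda$ be the set of the $d$ gaps so occupied. There are finitely many possibilities for $\Lambda$, and tuples that work for $\ell$ also work for smaller bounds. We can therefore fix one $\Lambda$ that is possible for every $\ell$. It contains every gap that is not finite-like, and at least one gap from every nonempty $C$-interval.

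*Step 3: making the integers standard.* Let $K$ be the finite ordered set obtained from $P$ by inserting $r+1$ new points in each gap of $\Lambda$. Order $\mathbb Z\cup K$ by putting the integers immediately after *inf*. We claim that the predicates of $\psi$ can be interpreted on $\mathbb Z\cup K$ so that

(i) $\forall\mathbf V'\psi$ holds, with the old witnesses from $P$ and with some integers in place of the other witnesses;

(ii) all selections from the inserted tuples agree on all tests, for all integer arguments.

A predicate on $\mathbb Z\cup K$ amounts to finitely many relations on $\mathbb Z$, one for each way of filling some argument positions with elements of $K$. A generic variable can be replaced, by cases, with an integer variable or an element of $K$. Comparisons involving $K$ then have fixed truth values. Thus (i) and (ii) together have the form $\exists\mathbf N\,\forall\mathbf M\,\theta$ of Lemma 2. Its hypothesis holds: take the integer witnesses as $\mathbf n$ and, given $\ell$, identify the inserted points with the tuples of Step 2 and use the predicates of $\mathfrak M$. This proves the claim. Call the resulting structure $\mathfrak K$.

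*Step 4: making $P$ standard.* We find non-numeral precomputed terms $v'_0<\dots<v'_m$ such that $v'_j=v_j$ whenever $v_j\in C$, and the standard interval $(v'_j,v'_{j+1})$ is empty whenever $G_j\notin\Lambda$.

First choose such terms with the second requirement weakened to "finite-like." Their existence is a built-in sentence true in $\mathfrak M$, so it is true in the standard order. Empty $C$-intervals need no further attention. In a nonempty $C$-interval, consider a maximal run $G_i,\dots,G_{j-1}$ of gaps outside $\Lambda$. It is adjacent to a gap of $\Lambda$ in the same $C$-interval.

Suppose that this gap is $G_j$; the other case is symmetric. Then $v_{i+1},\dots,v_j\notin C$. The symbolic constants $y$ with $v'_i<y\le v'_j$ form a finite sum of finite-like orders. This sum is finite-like and has at least $j-i$ elements. Take its first $j-i$ elements as the new $v'_{i+1},\dots,v'_j$. The gaps of the run become empty, and the only other gap that changes is the $j$-th. Do this for every run.

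*Step 5: filling the gaps.* Call a precomputed term *free* if it is neither an integer nor one of the $v'_j$. By Step 4, free terms lie in gaps corresponding to $\Lambda$. A *placement* of a set of at most $r$ free terms maps them, preserving strict order, to inserted points of the corresponding gaps of $K$. We extend it by fixing the integers and sending $v'_j$ to $v_j$.

Any two placements of the same set give the same truth values to atoms in $\mathfrak K$. Indeed, one can be turned into the other by steps that move a single image from an inserted point $e$ to an adjacent unused point $e'$. Consider the two selections that delete $e'$ and $e$ respectively, and delete the same unused point in each other gap. They differ only in having $e$ or $e'$ in one position. By (ii), the step preserves truth values.

Define a standard structure by giving each atom with a predicate from $\psi$ the truth value that its placements have in $\mathfrak K$. Make the other predicates empty. As witnesses, take the integers from (i) and the terms $v'_j$. An assignment to $\mathbf V'$ involves at most $r$ free terms. One placement of these terms preserves all atomic subformulas of $\psi$, so $\psi$ holds by (i).

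Finally, an order-preserving permutation that fixes the integers and the $v'_j$ carries placements to placements. This gives the required invariance. ∎

## 6 Proof of Theorem 2

### 6.1 Plan of the Proof

Soundness follows from Section 3.2 and Facts 2 and 3. For completeness, by Lemmas 1 and 4, it is enough to prove that a structure $\mathfrak M$ is adequate if *Std* is true in it and (4) holds for its definable relations.

In this section, definable sets include quotients of definable sets by definable equivalence relations. A definable family of functions can then be treated as a definable set.

A definable linear order is *small* if each of its nonempty definable subsets has a least and a greatest element. A *ray* is a nonempty definable linear order $B$ without a greatest element in which every initial segment $B_{\le x}$ is small. Every nonempty definable subset of a ray has a least element. A *tower* in a definable set $Y$ is a definable family $(Y_x)_{x\in B}$ of nonempty subsets of $Y$, indexed by a ray, such that $Y_x\supseteq Y_{x'}$ whenever $x\le x'$.

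**Lemma 5.** *Let $K$ be small.*

*(a) If $D$ is small and $f:D\times Y\to K$ is definable, then the set of functions $f(\cdot,y)$, $y\in Y$, is small under the lexicographic order.*

*(b) If $(Y_x)$ is a tower in $Y$ and $h:Y\to K$ is definable, then some element of $K$ belongs to $h(Y_x)$ for every $x$.*

**Lemma 6.** *Let $(Y_x)_{x\in B}$ be a tower in $Y$, let $K$ be small, and let $f:B^j\times Y\to K$ be definable, where $j\ge0$. There is a definable $g:B^j\to K$ such that the sets*

$$Y'_x=\{y\in Y_x: f(\mathbf u,y)=g(\mathbf u)\text{ for all }\mathbf u\in(B_{\le x})^j\}$$

*form a tower.*

**Lemma 7.** *Let $B_1,\dots,B_d$ be rays, let $K$ be small, and let $f:B_1^r\times\dots\times B_d^r\to K$ be definable. There are increasing $(r+1)$-tuples in $B_1,\dots,B_d$ on whose selections $f$ is constant.*

To derive adequacy, let $y$ be $0$ or an element of $(\mathit{inf},\mathit{sup})$, and let $B(y)=\{y':y\preceq y'\}$. By *Std*, this set begins with $y$, and each of its elements has an immediate successor in it. For any definable $S\subseteq B(y)$, successor induction on $x$ shows that $S\cap B(y)_{\le x}$ is empty or has both endpoints. So $B(y)$ is a ray. The ray $B(0)$ consists of the nonnegative integers, and (4) with $X=0$ gives (2).

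In the standard order, only finitely many elements $y$ of an infinite interval $(x,z)$ satisfy $y\preceq z$. For any other element $y$, we have $B(y)\subseteq(x,z)$. By *Std*, every interval of $\mathfrak M$ whose endpoints satisfy a guard therefore contains a ray.

Given a definable relation $F$ and a value $\ell$ of $M$ in (3), color $\mathbf u$ by the characteristic function of $F(\mathbf u,\cdot)$ on $[0,\ell]$. By Lemma 5(a), the set of colors is small. Lemma 7 now gives (3).

### 6.2 Proof of Lemma 5

(a) Two different functions have a first point of difference, so the lexicographic order is a definable linear order. We may assume that $D$ is nonempty. Let $Y_0\subseteq Y$ be nonempty and definable. Call $w\in D$ *settled* if the restrictions of $f(\cdot,y)$ to $D_{\le w}$, for $y\in Y_0$, have a least member.

Suppose that $w$ is the least unsettled point. If $w$ is first in $D$, let $Y_1=Y_0$. Otherwise $w$ has an immediate predecessor, which is settled; let $Y_1$ consist of those $y\in Y_0$ that give the least restriction up to that predecessor. Minimizing $f(w,y)$ over $Y_1$ shows that $w$ is settled, a contradiction. So the last point of $D$ is settled, and there is a least function. The argument for the greatest function is the same.

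(b) Otherwise, for each $\kappa\in K$, let $\beta(\kappa)$ be the least $x$ with $\kappa\notin h(Y_x)$. Suppose that $\beta$ is unbounded, and take the least $\kappa$ such that it is unbounded on $K_{\le\kappa}$. The elements below $\kappa$, if any, have a greatest member, so $\beta$ is bounded on them. It is then bounded on $K_{\le\kappa}$ as well, a contradiction. Thus $\beta$ has an upper bound $x$. But then $h(Y_x)$ is empty, which is impossible. ∎

### 6.3 Proof of Lemma 6

Order $B^j$ first by the largest entry and then lexicographically. Each cube $(B_{\le x})^j$ is an initial segment of this order. It is small, since we can minimize or maximize first the largest entry and then each coordinate in turn.

The *$x$-trace* of $y$ is the restriction of $f(\cdot,y)$ to this cube. The $x$-traces form a small set by Lemma 5(a). Let $T_x$ be the set of $x$-traces that occur in $Y_z$ for every $z\in B$. It is nonempty by Lemma 5(b). Let $g_x$ be its least member.

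For $x<x'$, restriction maps $T_{x'}$ into $T_x$. This map is onto: given $\gamma\in T_x$, apply Lemma 5(b) to the $x'$-traces on the tower

$$\{y\in Y_z:\text{the $x$-trace of $y$ is }\gamma\},\qquad z\in B.$$

The smaller cube is an initial segment of the larger, so $g_{x'}$ extends $g_x$. The union $g$ of the functions $g_x$ is definable. The sets $Y'_x$ decrease, and they are nonempty because $g_x\in T_x$. ∎

### 6.4 Proof of Lemma 7

Call tuples with the required property *homogeneous*. We use induction on $d$.

Let $d=1$. Start with $f_r=f$ and the tower $\{y\in B_1:y>x\}$. Applying Lemma 6 successively $r$ times, we obtain functions $f_j:B_1^j\to K$ for $j=r-1,\dots,0$, and a final tower $(Y_x)$, such that

$$f_{j+1}(\mathbf u,y)=f_j(\mathbf u)\quad\text{whenever }\mathbf u\in((B_1)_{\le x})^j\text{ and }y\in Y_x.$$

Choose $e_0$ in any $Y_x$, and choose $e_{i+1}\in Y_{e_i}$ for $i<r$. This tuple is increasing. For any selection $u_1,\dots,u_r$ from it,

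$$f_r(u_1,\dots,u_r)=f_{r-1}(u_1,\dots,u_{r-1})=\dots=f_0.$$

Now let $d>1$, and put $Z=B_2^r\times\dots\times B_d^r$. For $x\in B_1$, let $Z_x$ be the set of $\mathbf z\in Z$ such that $f(\cdot,\mathbf z)$ has no homogeneous tuple in $(B_1)_{\le x}$.

Some $Z_x$ is empty. Otherwise these sets form a tower, and Lemma 6 gives a definable $g:B_1^r\to K$ that agrees on each cube $((B_1)_{\le x})^r$ with $f(\cdot,\mathbf z)$ for some $\mathbf z\in Z_x$. Then $g$ has no homogeneous tuple, contrary to the case $d=1$.

Fix $x$ with $Z_x=\emptyset$. Color each $\mathbf z\in Z$ by the restriction of $f(\cdot,\mathbf z)$ to $((B_1)_{\le x})^r$. The set of colors is small by Lemma 5(a). The induction hypothesis gives tuples in $B_2,\dots,B_d$ all of whose selections yield the same restriction. That restriction has a homogeneous tuple in $(B_1)_{\le x}$, which completes the list. ∎

## 7 Valid Schemas of Bounded Arity Are Insufficient for Dense Orders

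### 7.1 Plan of the Proof

We prove Theorem 3. Let $J=(a,b)$, and let $O$ be the set of precomputed terms that are neither numerals nor in $J$. We will color the $r$-subsets of $J$ with a nonstandard number of colors so that Ramsey's theorem fails. We then show that relations with at most $k$ arguments cannot detect the failure.

Let $A\subseteq J$ be finite, and let $l$ be $k$ or $r$. Write $\mathcal E_l$ for the family of $r$-subsets of $J$ with at most $l$ elements outside $A$. Thus $\mathcal E_r$ contains all $r$-subsets, and $\mathcal E_k$ contains those that meet $A$.

A *colored structure* consists of a countable elementary extension $\mathbb Z^*$ of $\mathbb Z$, possibly $\mathbb Z$ itself, a positive $n\in\mathbb Z^*$, and a function $c:\mathcal E_l\to[0,n)$. For finite $B$ with $A\subseteq B\subseteq J$, a *coloring of $B$* assigns values in $[0,n)$ to the members of $\mathcal E_l$ contained in $B$. It is *good* if there is no $(r+1)$-subset of $B$ whose $r$-subsets all belong to $\mathcal E_l$ and all have the same color. The structure is *$l$-generic* if the following hold for every such $B$.

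- The function $c$ induces a good coloring of $B$.
- If $y\in J\setminus B$ and $c'$ is a good coloring of $B\cup\{y\}$ extending the induced one, then there is $y'\in J\setminus B$, ordered relative to $B$ as $y$ is, such that $c(E\cup\{y'\})=c'(E\cup\{y\})$ whenever $E\subseteq B$ and $E\cup\{y\}\in\mathcal E_l$.

We describe colored structures by *$A$-formulas*, which have three disjoint sorts. The sort $\mathbb Z^*$ has arithmetic and the constant $n$. The sort $J$ has its order and constants for the elements of $A$. The sort $O$ has its order and constants for all its elements. There is also a function symbol $c$ from $J^r$ to $\mathbb Z^*$, whose value is $0$ unless its arguments list a member of $\mathcal E_l$ in increasing order.

An $A$-formula is *simple* if it is a Boolean combination of

1. formulas involving only the sort $O$,
2. comparisons between terms of the sort $J$, and
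3. arithmetical formulas with $n$ and terms $c(\dots)$ substituted for some free variables.

**Lemma 8.** *For fixed $A$ and $l$, every $A$-formula is equivalent, in all $l$-generic structures, to a single simple formula with no new free variables.*

**Lemma 9.**

*(a) If $n$ is positive and nonstandard, there is a function $c$ that is $r$-generic for every $A$.*

*(b) For every $A$, the restriction of that function to $\mathcal E_k$ is $k$-generic.*

*(c) If $\mathbb Z^*=\mathbb Z$ and $n\ge2^{|A|}$, then every good coloring of $A$ extends to a $k$-generic function.*

To derive the theorem, take a nonstandard $\mathbb Z^*$, and take $n$ and $c$ as in Lemma 9(a). Define a classical interpretation $\mathfrak M$ of $\sigma$ on $\mathbb Z^*\cup J\cup O$, with $\mathbb Z^*$ in place of the numerals. Let $c(\mathbf x)=0$ for tuples not from $J$, and put

$$q(z)\iff z=n,\qquad\qquad p(\mathbf x,i)\iff i\in\mathbb Z^*\text{ and }i\le c(\mathbf x).$$

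Since $0\le c(\mathbf x)<n$ and the coloring is good, $\mathfrak M$ satisfies (5). It does not satisfy (6). It remains to show that it satisfies all instances of valid schemas of arity at most $k$.

Suppose that an instance of such a schema $S$ is false in $\mathfrak M$ for some values of its parameters. Let $\mathbf m$ list the values in $\mathbb Z^*$. The other values are precomputed terms, and we write them as constants. Let $A$ be the set of all constants from $J$ that now occur.

A generic variable can be split into three cases according to its sort. A comparison between different sorts is either constant or a condition on its argument from $O$. So each formula substituted in $S$ becomes an $A$-formula, once sorts are assigned to its distinguished variables. By Lemma 8 for $l=r$, we can replace these $A$-formulas by simple formulas $G_1,\dots,G_s$.

Each $G_i$ has at most $k$ free variables of the sort $J$, and no bound ones. It therefore refers only to colors of sets in $\mathcal E_k$, and it keeps its meaning when $c$ is restricted to $\mathcal E_k$. Substitute the $G_i$ in $\neg S$, splitting generic quantifiers by sorts. We obtain an $A$-formula $G(\mathbf m)$ that is true in the restricted structure.

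That structure is $k$-generic by Lemma 9(b). By Lemma 8 for $l=k$, the formula $G(\mathbf m)$ is equivalent in all $k$-generic structures to an arithmetical formula $\theta(\mathbf m,n,\boldsymbol\gamma)$, where $\boldsymbol\gamma$ lists the colors of the $r$-subsets of $A$. Here we use the fact that sentences about $O$ and comparisons within $A$ have fixed truth values. Thus the arithmetical sentence

$$\exists\,\mathbf m\,n\,\boldsymbol\gamma\ \big(\theta(\mathbf m,n,\boldsymbol\gamma)\ \land\ n\ge2^{|A|}\ \land\ \boldsymbol\gamma\text{ is a good coloring of $A$ with values in }[0,n)\big)$$

is true in $\mathbb Z^*$, and hence in $\mathbb Z$. By Lemma 9(c), $G(\mathbf m)$ holds for some $\mathbf m$ in a $k$-generic structure over $\mathbb Z$. The elements of that structure are exactly the precomputed terms. In it, the formulas $G_i$ define a standard interpretation of the placeholders under which $S$ is false. This contradicts the validity of $S$.

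### 7.2 Proof of Lemma 8

Atomic formulas are simple, so it is enough to eliminate an existential quantifier in front of a simple formula. Using disjunctive normal form, we may assume that this formula is a conjunction of one formula of each of the kinds 1 and 3 and a condition on the order of the $J$-terms. A quantifier over $O$ or $\mathbb Z^*$ is absorbed into the conjunct of its own sort.

Consider a quantifier $\exists y$ over $J$, and let $\theta$ be the conjunct of kind 3. Splitting into cases, we may assume that the order condition is consistent and completely describes the order among $y$, the other free $J$-variables and $A$. If it equates $y$ with another term, substitute that term.

Otherwise let $B$ consist of $A$ and the values of the other $J$-variables. The order condition determines which terms $c(\dots)$ are $0$ by convention, which subsets of $B\cup\{y\}$ the remaining terms refer to, and which subsets belong to $\mathcal E_l$. Introduce an integer variable for each member of $\mathcal E_l$ that contains $y$ and is contained in $B\cup\{y\}$, and use it in $\theta$ in place of the color of that set.

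The following statement is of kind 3: some values of these variables satisfy $\theta$ and extend the coloring of $B$ to a good coloring of $B\cup\{y\}$. Conjoin it with the conjunct about $O$ and the order condition on $B$. The result follows from the original formula because $c$ is good. It implies the original formula because $J$ is dense without endpoints and the structure is $l$-generic. ∎

### 7.3 Proof of Lemma 9

For (a) it suffices to treat $A=\emptyset$. In both (a) and (c), we build an increasing chain of finite sets with good colorings, starting from $A$. Each step adds one point $y'$ to the current set $B^*$, in one of two ways.

- The point is prescribed, so that the chain exhausts $J$.
- The point serves an extension requirement $(B,y,c')$ with $B\subseteq B^*$, where $c'$ agrees with the current coloring of $B$. By density we can choose $y'\notin B^*$ in the required position. We color the subsets of $B\cup\{y'\}$ according to $c'$.

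There are countably many requirements, so all of them can be served. At each step, call the members of $\mathcal E_l$ within $B^*\cup\{y'\}$ that are still uncolored *open*. In a step of the first kind, these are the ones containing $y'$. In a step of the second kind, they are the ones containing $y'$ and an element of $B^*\setminus B$. Goodness can fail only on an $(r+1)$-set $H$ that contains $y'$ and, in a step of the second kind, an element of $B^*\setminus B$.

In (a) there are infinitely many colors, and we give the open sets distinct unused ones. Since $r\ge2$, the set $H$ has an open $r$-subset, whose color occurs nowhere else. So goodness is preserved.

In (c), assign distinct colors to the subsets of $A$, and give each open set $E$ the color assigned to $E\cap A$. If all $r$-subsets of $H$ belong to $\mathcal E_k$, then $H$ contains two distinct elements $u,v$ of $A$. The sets $H\setminus\{u\}$ and $H\setminus\{v\}$ are open and have different intersections with $A$. Their colors differ, so goodness is again preserved.

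For (b), the restriction is clearly good. Let $c'$ be a good coloring of $B\cup\{y\}$ for $l=k$ that agrees with $c$ on $B$. Extend it to all $r$-subsets of $B\cup\{y\}$, using $c$ on subsets of $B$ and distinct unused colors on the remaining sets. Consider an $(r+1)$-set containing $y$. If it has two elements in $A$, it is not monochromatic because $c'$ is good. Otherwise it has an $r$-subset that contains $y$ and misses $A$, and the color of that subset is unique. So the extension is good, and $r$-genericity supplies the required $y'$. ∎

## 8 Proof of Theorem 4

*Soundness.* If two programs are not strongly equivalent, then some standard HT-structure distinguishes their translations. Standard structures are adequate. By the argument before Lemma 4, we can therefore choose this HT-structure with the invariance property of Lemma 3.

This structure satisfies (7). Given $x<\mathit{sup}$, choose $y\in(x,\mathit{sup})$ so that $(x,y)$ avoids the finite set of Lemma 3, the constants of $F$ and the values of its parameters. Any point of $(x,y)$ can be sent to any other by an order-preserving permutation that is the identity outside $(x,y)$. Such a permutation preserves $F^h$ and $F^t$. The structure thus satisfies all axioms of the system, and the equivalence of the translations is not provable.

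*Completeness.* By Lemmas 1 and 4, it is enough to derive (3) for a definable relation $F$ from *Std* and the classical form of (7). Let $(x_i,z_i)$, $1\le i\le d$, be the given intervals. They are nonempty and have no least elements. Reverse the order of the arguments of $F$ within each of its $d$ groups, so that we are looking for decreasing tuples.

Put $F_{dr}=F$, and define $F_{j-1}$ from $F_j$ as follows. Suppose that position $j$ belongs to group $i$. By (7), the set of $N$ satisfying $F_j(u_1,\dots,u_{j-1},u,N)$ is the same for all sufficiently small $u\in(x_i,z_i)$. Let $F_{j-1}(u_1,\dots,u_{j-1},N)$ say that $N$ belongs to this set. This relation is definable.

Now choose $r+1$ decreasing points in $(x_1,z_1)$, then in $(x_2,z_2)$, and so on. Take each point sufficiently small for all $F_j$ of its group and for all tuples of points chosen earlier. This imposes finitely many conditions at each step. Along any selection, $F_j$ agrees with $F_{j-1}$ for every $j$. Hence $F(\mathbf u,N)$ is equivalent to $F_0(N)$ for all selections $\mathbf u$ and all $N$. ∎

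## 9 Future Work

Theorems 2 and 3 do not cover all orders. For instance, we do not know whether valid schemas of bounded arity suffice when the symbolic constants form a copy of $\omega$ followed by its reverse.

For the lexicographic order, we do not know whether $\mathit{HTA}^+$ is already complete. The corollary does not decide this, because *Std* depends on the order.

The argument of Section 6 takes place in classical logic with doubled predicates, the setting in which the system ANTHEM verifies strong equivalence (Fandinno et al. 2025). It would be useful to find out which instances of successor induction a theorem prover needs in practice.

## References

Fandinno, J., Hansen, Z., Lierler, Y., Glinzer, C., Heuer, J., Schaub, T., Stolzmann, T., and Lifschitz, V. 2025. ANTHEM 2.0: Automated reasoning for answer set programming. arXiv:2507.11704.

Fandinno, J. and Lifschitz, V. 2023a. Omega-completeness of the logic of here-and-there and strong equivalence of logic programs. In *Proceedings of KR 2023*.

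Fandinno, J. and Lifschitz, V. 2023b. On Heuer's procedure for verifying strong equivalence. In *Proceedings of JELIA 2023*.

Fandinno, J. and Lifschitz, V. 2025. Deductive systems for logic programs with counting. arXiv:2511.19565.

Fandinno, J., Lifschitz, V., Lühne, P., and Schaub, T. 2020. Verifying tight logic programs with anthem and Vampire. *Theory and Practice of Logic Programming* 20, 5.

Fraïssé, R. 1954. Sur l'extension aux relations de quelques propriétés des ordres. *Annales scientifiques de l'École Normale Supérieure* 71.

Friedman, H. 1978. Classically and intuitionistically provably recursive functions. In *Higher Set Theory*, Lecture Notes in Mathematics 669.

Gaifman, H. 1976. Models and types of Peano's arithmetic. *Annals of Mathematical Logic* 9.

Graham, R., Rothschild, B., and Spencer, J. 1990. *Ramsey Theory*, 2nd ed. Wiley.

Lifschitz, V. 2021. Here and there with arithmetic. *Theory and Practice of Logic Programming* 21, 6. arXiv:2108.03187.

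Lifschitz, V., Lühne, P., and Schaub, T. 2019. Verifying strong equivalence of programs in the input language of gringo. In *Proceedings of LPNMR 2019*.

Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 4.

Lifschitz, V., Pearce, D., and Valverde, A. 2007. A characterization of strong equivalence for logic programs with variables. In *Proceedings of LPNMR 2007*.

Lin, F. 2002. Reducing strong equivalence of logic programs to entailment in classical propositional logic. In *Proceedings of KR 2002*.

MacDowell, R. and Specker, E. 1961. Modelle der Arithmetik. In *Infinitistic Methods*. Pergamon.

Monk, J. D. 1964. On representable relation algebras. *Michigan Mathematical Journal* 11.

Pearce, D., Tompits, H., and Woltran, S. 2001. Encodings for equilibrium logic and logic programs with nested expressions. In *Proceedings of EPIA 2001*.

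Ramsey, F. P. 1930. On a problem of formal logic. *Proceedings of the London Mathematical Society* (2) 30.
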